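# The Shannon Limit of Bayesian Compressive Sensing for Power-Law Priors at Low Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressive sensing (CS) recovers signals with power-law coefficients from a few linear measurements, but its guarantees leave a constant factor undetermined. We find the optimal constant in the Bayesian setting, over all non-adaptive encoding matrices and all decoders. Suppose that the $N$ coefficients are iid with a symmetric unimodal density and a regularly varying tail of exponent $p\in(0,2)$. Take $M$ noiseless measurements, where $\log N\ll M\ll N$. The smallest possible mean square error is then asymptotic to the error of an oracle that keeps the
$$K=\Big(\frac1p-\frac12\Big)\frac{M}{\log(N/M)}$$
largest coefficients. Gaussian matrices attain this limit. For any fixed $\varepsilon>0$, sparse $\{0,1,-1\}$ matrices with $O(N\log N)$ decoding come within a factor $1+\varepsilon$ of it, with probability tending to one. The lower bound rests on a new entropy inequality for sums of weakly dependent random vectors.

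## 1 Introduction

Signals met in practice are seldom exactly sparse. More often their sorted coefficients decay like a power law, so that keeping the $K$ largest leaves a small but non-zero error. The founding results of *compressive sensing* (CS) show that a linear encoder can imitate this selection without knowing where the large coefficients are [2, 3]. This paper finds the exact asymptotic price of doing so when the signal is drawn from a power-law prior.

### 1.1 Compressive sensing

**Compressible signals:** The encoder computes $y=\Phi x$, where $x\in\mathbb R^N$ and $\Phi\in\mathbb R^{M\times N}$. Let $e_K(x)$ be the Euclidean norm of what remains of $x$ when its $\lfloor K\rfloor$ largest entries are deleted. If the $k$th largest magnitude behaves like $k^{-1/p}$ with $p<2$, then $e_K(x)$ decays like $K^{-r}$, where
$$r=\frac1p-\frac12 .$$
A random matrix with $M=O(K\log(N/K))$ rows allows decoding with error $O(e_K(x))$, with high probability [2–4].

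**Lower bounds:** This order of $M$ cannot be improved for guarantees that cover every signal [5–7]. The proofs use specially constructed signals and lose constant factors. Exact constants are known for particular methods, such as $\ell_1$-penalized least squares with Gaussian matrices [8]. They do not say what a different matrix could achieve.

### 1.2 Fast CS decoding

Orthogonal matching pursuit (OMP) has been analyzed sharply for sparse signals and Gaussian matrices [9, 10]. Hashing gives sparse matrices with faster decoders [11]. Gilbert et al. [12] and Nakos and Song [13] combine sublinear decoding time with the optimal order of $M$. These results leave open whether sparse matrices and fast decoders must pay a constant factor in the number of measurements.

### 1.3 Bayesian CS

Baron, Sarvotham and Baraniuk [1] model the coefficients by a two-state mixture Gaussian prior. They measure with sparse $\{0,1,-1\}$ matrices patterned on low density parity check (LDPC) codes, and decode by belief propagation. They leave two directions open. One is to use mixtures with more states. The other is to compare the minimum mean square error (MMSE) with an information theoretic bound, in the way that LDPC codes are compared with the Shannon limit.

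For iid Gaussian matrices at a fixed ratio $M/N$, the MMSE is now known under moment and regularity conditions [14, 15]. Sharp limits on support recovery are also known for such matrices [16]. A Shannon limit, however, must apply to *every* matrix.

Wu and Verdú [17] formulate this optimization and identify the measurement rate above which stable recovery is possible. Spatial coupling attains that rate efficiently [18]. For a prior with a density the rate equals one, so these results do not determine the error when $M\ll N$. Guo and Davies [19] give lower bounds at smaller rates. They also observe that Gaussian matrices can sometimes be improved by leaving some coefficients unmeasured.

Heavy-tailed priors are the standard Bayesian model of compressibility [20, 21]. To our knowledge, the leading constant of the optimal MMSE was not known for any such prior.

### 1.4 Contributions

We consider iid symmetric unimodal priors with a regularly varying tail of exponent $p\in(0,2)$. Measurements are noiseless and non-adaptive, and $\log N\ll M\ll N$.

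**The limit over all matrices:** The optimal MMSE is asymptotic to $e_K(x)^2$ with $K=rM/\log(N/M)$, and Gaussian matrices attain it (Theorem 1). Equivalently, matching the best $K$-term approximation takes
$$M\sim\frac{2p}{2-p}\,K\log(N/K)$$
measurements. The reason is that no encoder lets the decoder locate more than about $K$ large coefficients on average (Theorem 2).

**An entropy inequality:** The noise that limits the decoder is the signal's own tail. Its distribution is shaped by the matrix and can be far from Gaussian. We control it through an inequality for sums of weakly dependent random vectors (Theorem 3).

**Sparse encoding and fast decoding:** Matrices with entries in $\{0,1,-1\}$ and $O(\log N)$ non-zeros per column come within any fixed factor $1+\varepsilon$ of the limit, with probability tending to one. Their decoder uses $O(N\log N)$ operations (Theorem 4).

Section 2 gives the signal model and Section 3 the limit. Sections 4 and 5 present the sparse encoder and its decoder. Section 6 collects consequences, and Section 7 discusses what remains open. The proofs are in the Appendix.

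## 2 Power-law signal model

Let $x_1,\dots,x_N$ be iid copies of a random variable $X$ with density $f$, and put $T(t)=\Pr(|X|>t)$. Logarithms are natural. We make two assumptions.

* **(A1)** The density $f$ is even and non-increasing on $(0,\infty)$. For some $p\in(0,2)$ and every $u>0$, we have $T(ut)/T(t)\to u^{-p}$ as $t\to\infty$.
* **(A2)** The prior is fixed, $N\to\infty$, $M/N\to0$ and $M/\log N\to\infty$.

Every mixture of zero-mean Gaussian densities with such a tail satisfies (A1). Examples are the Cauchy and horseshoe priors, the symmetric $p$-stable laws, and Student's $t$ with $p$ degrees of freedom.

Define $\ell$, $K$, the amplitude $a$ and the distortion $D$ by
$$\ell=\log\frac NM,\qquad K=\frac{rM}{\ell},\qquad T(a)=\frac KN,\qquad D=\frac{p}{2-p}Ka^2=\frac{Ma^2}{2\ell}.\tag{1}$$
Then $K\to\infty$, $K=o(M)$, $a\to\infty$ and $\log(N/K)\sim\ell$. Multiplying $M$ by a constant $c$ multiplies $D$ by $c^{-2r}+o(1)$.

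We use standard facts on regular variation [22, Chapter 1]. The monotone density theorem and Karamata's theorem give
$$2tf(t)\sim pT(t),\qquad E\big[X^2\mathbf 1\{|X|\le t\}\big]\sim\frac p{2-p}t^2T(t).\tag{2}$$
Potter's bounds give, for all large $t$ and all $u\ge1$,
$$T(ut)\le2u^{-p/2}T(t),\qquad f(t)\le2u^3f(ut).\tag{3}$$

For fixed $u>0$, the following limits hold in probability:
$$\frac{\#\{i:|x_i|>ua\}}K\to u^{-p},\qquad\frac{\sum_ix_i^2\mathbf 1\{|x_i|\le ua\}}D\to u^{2-p},\qquad\frac{e_{uK}(x)^2}D\to u^{-2r}.\tag{4}$$
The first two follow from (2) and Chebyshev's inequality, and together they imply the third. Thus $D$ is asymptotically the squared error of an oracle that keeps the $K$ largest coefficients.

## 3 Information content of linear measurements

**The optimal MMSE:** For a matrix $\Phi$, let
$$\operatorname{mmse}(\Phi)=\inf_{\widehat x}E\|\widehat x(\Phi x)-x\|^2,$$
where $\|\cdot\|$ is the Euclidean norm and the infimum is over all measurable decoders. Both the matrix and the decoder may depend on the prior.

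**Theorem 1.** *Assume (A1) and (A2).*

*(a) Take any sequence of $M\times N$ matrices and decoders, possibly randomized independently of $x$. For any events $\mathcal F$ with $\Pr(\mathcal F)\to1$,*
$$E\big[\|\widehat x-x\|^2\mathbf 1_{\mathcal F}\big]\ge(1-o(1))D.$$

*(b) If $\Phi$ has iid standard Gaussian entries, then $\operatorname{mmse}(\Phi)/D\to1$ in probability.*

*In particular,*
$$\inf_{\Phi\in\mathbb R^{M\times N}}\operatorname{mmse}(\Phi)=(1+o(1))D .$$

The events $\mathcal F$ show that the lower bound is not caused by rare, very large errors. For the standard Cauchy prior, $T(t)\sim2/(\pi t)$, and the theorem reads
$$\inf_\Phi\operatorname{mmse}(\Phi)\sim\frac8{\pi^2}\,\frac{N^2\log(N/M)}M .$$

**Locating coefficients:** Part (a) follows from a bound on list decoding.

**Theorem 2.** *Assume (A1) and (A2), and fix $\theta,\Lambda>0$. For any sequence of $M\times N$ matrices and any lists $\mathcal L=\mathcal L(y)\subset\{1,\dots,N\}$ of size at most $\Lambda K$,*
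$$E\,\#\{i\in\mathcal L:|x_i|>\theta a\}\le(1+o(1))K .$$

The constant $1/p-1/2$ is easiest to see for a $p$-stable prior and a matrix of full rank. In that case $y$ is a sum of $n$ iid vectors $Y_j$, and $y-Y_j$ has the law of $(1-1/n)^{1/p}y$. Whatever the matrix,
$$\sum_{j=1}^nI(Y_j;y)=\frac{nM}p\log\frac n{n-1}\longrightarrow\frac Mp\qquad(n\to\infty).$$
Each located coefficient uses about $\ell$ nats of this total. We show that about $M/2$ nats must remain after conditioning on the located coefficients. This leaves $rM$ nats for locations.

**Sums of dependent vectors:** Which coefficients are located depends on the whole signal, so this conditioning makes the $Y_j$ dependent. The next theorem tolerates that dependence. We write $Y_{-j}$ for the tuple of all $Y_i$ with $i\ne j$.

**Theorem 3.** *Let $Y_1,\dots,Y_n$, $n\ge2$, be random vectors in $\mathbb R^d$ with any joint law such that $E\log(1+\|Y_j\|)<\infty$ for all $j$. Suppose that $Y=\sum_jY_j$ has finite differential entropy, and let $\tau=\sum_jI(Y_j;Y_{-j})$. Then*
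$$\sum_{j=1}^nI(Y_j;Y)\ge\frac d2-5\sqrt{nd\tau}.$$

The case $\tau=0$ follows from the leave-one-out entropy power inequality of Artstein, Ball, Barthe and Naor [23]; see also Madiman and Barron [24]. Versions of the two-summand entropy power inequality that allow dependence appear in [25, 26]. Our application needs many summands, because the constant becomes sharp only as $n\to\infty$.

The proof combines the variance argument behind [23, 24] with a decomposition of the joint law. The idea of decomposing a law by decreasing its dual total correlation is due to Austin [27].

## 4 Sparse encoding

The sparse matrix has three independent parts. Its parameters are small constants $\eta,\gamma\in(0,1/4)$ and a large integer constant $k$.

**Location rows:** Put
$$L=\lceil kN/K\rceil,\qquad R=\lfloor(1-\eta)LM/N\rfloor .$$
Form $\lfloor N/L\rfloor$ disjoint blocks of $L$ coordinates. Measure each block with its own $R\times L$ matrix of iid random signs. The row weight $L=O(N/K)$ and column weight $R=O(\log N)$ have the orders proposed in [1].

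**Estimation rows:** A *hash table* [11] is a matrix in which each column independently has one non-zero entry, a random sign placed in a uniformly random row. It estimates a coefficient by that sign times that row's measurement. We use one table with $B=\lceil\sqrt{KM}\rceil$ rows, so that $K\ll B\ll M$.

**Correction rows:** Let $\gamma_j=\gamma^{2^j}$ and $s_j=\lfloor\gamma_j^4K\rfloor$. There is one stage for each $j\ge0$ with $s_j\ge1$. Stage $j$ has $d_j$ independent hash tables with $\lceil8\gamma_j^2K\rceil$ rows each, where $d_j$ is the least odd integer satisfying
$$d_j\ge18+\frac{4\log(N/K)}{\log(1/\gamma_j)}.$$
The use of stages with shrinking sparsity follows [12].

The correction part has $O(\gamma^2K\log(N/K))$ rows, with an absolute constant. The whole matrix therefore has at most $M$ rows for large $N$, once $\gamma$ is small in terms of $\eta$ and $p$. There are $O(\log\log K)$ stages, so every column has at most $R+1+\sum_jd_j=O(\log N)$ non-zero entries.

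## 5 Decoding of power-law signals

### 5.1 Decoding algorithm

One OMP step adds the unselected column whose correlation with the residual is largest in magnitude. It then recomputes the residual by least squares on all selected columns.

**Decoding Algorithm**

1. **Location:** Run $k^2+1$ OMP steps in every block. Let $\Omega$ be the set of all selected indices.
2. **Estimation:** Estimate $x_i$ for $i\in\Omega$ from the estimation rows, and set the other entries of $\widehat x$ to zero.
3. **Correction:** For each stage $j$ in turn, compute its measurements of $x-\widehat x$ by linearity. Estimate every entry by the median over the $d_j$ tables. Add the $2s_j$ estimates of largest magnitude to $\widehat x$.
4. **Output:** Return $\widehat x$.

### 5.2 Properties of the decoder

**Theorem 4.** *Assume (A1) and (A2), and fix $\varepsilon>0$. There are $\eta,\gamma,k$, depending only on $p$ and $\varepsilon$, such that the matrix of Section 4 has at most $M$ rows for large $N$ and*
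$$\Pr\big(\|\widehat x-x\|^2\le(1+\varepsilon)D\big)\to1 .$$
*The probability is over the signal and the matrix. Encoding and decoding take $O(N\log N)$ arithmetic operations and comparisons, with constants depending on $p$ and $\varepsilon$.*

By Theorem 1(a), no scheme can replace $1+\varepsilon$ by $1-\varepsilon$. The encoder and decoder use the prior only through $p$.

## 6 Variations and enhancements

**Other bases:** Suppose that the iid coefficients belong to an orthonormal basis $\Psi$. Theorem 1(a) applies to $\Phi\Psi$. By rotation invariance, a Gaussian encoder attains the limit without knowing $\Psi$. The sparse encoder must first multiply by $\Psi^T$.

**Small fixed rates:** Theorem 1 holds along every sequence satisfying (A2), so a diagonal argument gives the iterated limit. Take $M=\lfloor\delta N\rfloor$ and let $N\to\infty$. The upper and lower limits of $N^{-1}\inf_\Phi\operatorname{mmse}(\Phi)$ are both asymptotic, as $\delta\to0$, to
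$$\frac{\delta a_\delta^2}{2\log(1/\delta)},\qquad\text{where } T(a_\delta)=\frac{r\delta}{\log(1/\delta)}.$$

**Measurement noise:** Theorem 1(a) remains valid under additive noise independent of the signal, because a randomized decoder could add that noise itself.

## 7 Discussion

For power-law priors at low rates, $M$ optimal linear measurements are worth $rM/\log(N/M)$ coefficients chosen by an oracle. Tailoring the matrix to the prior gives no first-order gain over Gaussian measurements. Sparse matrices with a fast decoder approach the same limit in probability.

Several questions remain. The two-state mixture of [1] has Gaussian tails and is not covered by (A1). Our fast decoder is greedy, and we have not analyzed belief propagation. We give no rate of convergence and no exact value at a fixed ratio $M/N$. Finally, the theorems concern a prior and do not give the worst-case constant over an $\ell_p$ ball.

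## Appendix

We write $H$ for discrete entropy and $h$ for differential entropy. The variance of a vector is the sum of the variances of its coordinates. For an index set $\Omega$, the vector $x_\Omega$ agrees with $x$ on $\Omega$ and vanishes elsewhere.

### A. Proof of Theorem 3

We may assume $\tau<\infty$. Fix $\eta\in(0,1)$. Let $W$ be an independent standard Gaussian vector, and put $S_t=Y+\sqrt t\,W$. Until the last step, assume that $\mathbf Y=(Y_1,\dots,Y_n)$ takes finitely many values.

**Decomposing the joint law:** For a law $P$ of $\mathbf Y$, the dual total correlation is
$$\Delta(P)=H(\mathbf Y)-\sum_jH(Y_j|Y_{-j})=\sum_jH(Y_{-j})-(n-1)H(\mathbf Y).$$
The chain rule gives $H(Y_{-j}|Y_j)\ge\sum_{i\ne j}H(Y_i|Y_{-i})$. Together with subadditivity of entropy, this shows that
$$\max_jI(Y_j;Y_{-j})\le\Delta(P)\le\sum_jI(Y_j;Y_{-j}).\tag{5}$$

Among all finite mixtures $P=\sum_uw_uP_u$, choose one that minimizes
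$$\sum_uw_u\big[\Delta(P_u)-\eta H(P_u)\big].$$
A minimizer exists, because the graph of a continuous function on a simplex has compact convex hull. Let $U$ be the mixture label, with $(\mathbf Y,U)$ independent of $W$. Comparison with the trivial mixture gives
$$\sum_uw_u\Delta(P_u)+\eta I(\mathbf Y;U)\le\tau.\tag{6}$$

Let $g$ have mean zero under a component $P_u$, and split that component equally into $(1+\zeta g)P_u$ and $(1-\zeta g)P_u$. Up to $o(\zeta^2)$, this lowers the average of $H(\mathbf Y)$ by $\frac12\zeta^2\operatorname{Var}g$ and that of $H(Y_{-j})$ by $\frac12\zeta^2\operatorname{Var}E[g|Y_{-j}]$. Minimality forces
$$\sum_j\operatorname{Var}E[g|Y_{-j}]\le(n-1+\eta)\operatorname{Var}g.$$
Hence every component satisfies
$$\sum_jE\operatorname{Var}(g|Y_{-j})\ge(1-\eta)\operatorname{Var}g\qquad\text{for all }g.\tag{7}$$

**Bound for one component:** Work under one $P_u$. Define the scores
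$$\rho=-\frac{E[W|S_t]}{\sqrt t},\qquad\rho_j=-\frac{E[W|S_t-Y_j]}{\sqrt t},\qquad\rho_j'=-\frac{E[W|S_t,Y_j]}{\sqrt t}.$$
If $p_t$ is the density of $S_t$, then $\rho=\nabla\log p_t(S_t)$. Put $J(t)=E\|\rho\|^2$. We use the standard heat flow identities (see [28])
$$\frac{d}{dt}h(S_t)=\frac12J(t),\qquad J'(t)=-E\|\nabla^2\log p_t(S_t)\|_F^2 .$$

Both $\rho$ and $\rho_j$ are conditional expectations of $\rho_j'$. The first identity and its conditional version therefore give
$$I(Y_j;S_s)=\frac12\int_s^\infty E\|\rho_j'-\rho\|^2dt,\qquad I(Y_j;S_s-Y_j)=\frac12\int_s^\infty E\|\rho_j'-\rho_j\|^2dt .$$
The second information is at most $I(Y_j;Y_{-j})\le\Delta(P_u)$. Consequently,
$$\frac12\int_s^\infty E\|\rho-\rho_j\|^2dt\le(1+\eta)I(Y_j;S_s)+\frac2\eta\Delta(P_u).\tag{8}$$

The score $\rho_j$ is a function of $(Y_{-j},W)$. Applying (7) to each coordinate of $\rho$, with $W$ fixed, gives
$$\sum_jE\|\rho-\rho_j\|^2\ge\sum_jE\operatorname{Var}(\rho|Y_{-j},W)\ge(1-\eta)\big(J(t)-\operatorname{Var}E[\rho|W]\big).$$
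The Gaussian Poincaré inequality and Jensen's inequality show that $\operatorname{Var}E[\rho|W]\le-tJ'(t)$. The right side is thus at least $(1-\eta)(tJ(t))'$. Since $Y$ is bounded, $tJ(t)\to d$ as $t\to\infty$. Integrating and using (8),
$$(1+\eta)\sum_jI(Y_j;S_s)+\frac{2n}\eta\Delta(P_u)\ge\frac{1-\eta}2\big(d-sJ(s)\big).$$
The left side is non-increasing in $s$. Averaging over $s'\in[s,es]$ with weight $ds'/s'$, we may replace the right side by
$$(1-\eta)\big(d/2-h(S_{es})+h(S_s)\big).$$

**Removing the decomposition:** Average over $u$, and use
$$I(Y_j;S_s|U)\le I(Y_j;S_s)+I(\mathbf Y;U),\qquad0\le h(S_t)-h(S_t|U)\le I(\mathbf Y;U).$$
By (6), the original law satisfies
$$(1+\eta)\sum_jI(Y_j;S_s)\ge(1-\eta)\Big(\frac d2-h(S_{es})+h(S_s)\Big)-\frac{(4n+1)\tau}\eta.\tag{9}$$

**General laws:** Approximate each $Y_j$ pointwise by finite-valued functions of $Y_j$ with norm at most $\|Y_j\|$. This does not increase any $I(Y_j;Y_{-j})$.

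For $t>0$, the entropies $h(S_t)$ and $h(S_t-Y_j)$ converge under this approximation. They are lower semicontinuous because they differ from mutual informations by a constant. For upper semicontinuity, write each as a cross-entropy minus a divergence, relative to the density proportional to $(1+\|y\|)^{-d-1}$. The cross-entropy converges by dominated convergence, and the divergence is lower semicontinuous.

For both the approximating and the limiting laws,
$$0\le I(Y_j;S_s)-\big[h(S_s)-h(S_s-Y_j)\big]\le I(Y_j;Y_{-j}).$$
So (9) holds in general with $4n+1$ replaced by $4n+3\le6n$.

Now $I(Y_j;S_s)\le I(Y_j;Y)$. Also, $h(S_s)$ is monotone in $s$ and bounded below by $h(Y)$, so $h(S_{es})-h(S_s)\to0$ as $s\to0$. Therefore
$$\sum_jI(Y_j;Y)\ge\frac d2-\eta d-\frac{6n\tau}\eta .$$
If $0<6n\tau<d$, take $\eta=\sqrt{6n\tau/d}$. If $\tau=0$, let $\eta\to0$. In the remaining case the claim is trivial. $\square$

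### B. Proof of Theorem 2

Fix $\varepsilon\in(0,1/10)$, an integer $n\ge2$, and $\lambda\in(0,1)$ with $\lambda^p<1-1/n$. Then also $\lambda^2<1-1/n$. All parameters chosen below stay fixed as $N\to\infty$.

**Decomposing the prior:** Let $q=\varepsilon\min\{1,f(1)\}$. For a large $t_1$, define
$$\nu(t)=\frac{1-4\varepsilon}q\,f(t)\,\mathbf 1\{|t|>t_1\},\qquad\bar\nu=\int\nu,\qquad\bar f(t)=f(\max\{|t|,t_1\}).$$
Note that $\bar\nu\to0$ as $t_1\to\infty$. Let $\xi$ be compound Poisson with jump intensity $\nu$, and let $b$ be independent and uniform on $[-1,1]$. Write $f_J$ for the density of $b+\xi$.

If $m$ jumps sum to $t$, one of them has magnitude at least $|t|/m$. By (3), the $m$-fold convolution satisfies
$$q\,\nu^{*m}(t)\le m\bar\nu^{m-1}\bar f(t/m)\le2m^4\bar\nu^{m-1}\bar f(t).$$
Hence $q$ times the density of the continuous part of $\xi$ is at most $(1-4\varepsilon+O(\bar\nu))\bar f$. Convolution with the law of $b$ multiplies this bound by at most $1+o(1)$ as $t_1\to\infty$, because $f(t-1)/f(t)\to1$. The atom of $\xi$ at zero contributes at most $\varepsilon f$ to $qf_J$. For a lower bound on $f_J$, keep only the term with one jump.

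We can therefore fix $t_1$ so large that
$$qf_J\le(1-2\varepsilon)f,\qquad\liminf_{t\to\infty}\frac{qf_J(t)}{f(t)}\ge1-5\varepsilon.\tag{10}$$
Since $f(t/\lambda)/(\lambda f(t))\to\lambda^p$, we may also require
$$\lambda^{-1}\nu(t/\lambda)\le(1-1/n)\nu(t)\qquad(|t|>t_1).\tag{11}$$

Next take $\sigma\ge t_1$ and put $q_\sigma=\varepsilon\sigma f(\sigma)$. Then $q_\sigma$ times the $\mathcal N(0,\sigma^2)$ density is at most $\varepsilon f$. This follows from monotonicity for $|t|\le\sigma$, and from (3) and $2u^3e^{-u^2/2}\le\sqrt{2\pi}$ for $|t|>\sigma$. Because $p<2$,
$$q_\sigma\sigma^2\to\infty\qquad\text{as }\sigma\to\infty.\tag{12}$$

We may thus generate each coordinate by first drawing a *type*. With probability $q_\sigma$ it has Gaussian type and law $\mathcal N(0,\sigma^2)$. With probability $q$ it has jump type and equals $b_i+\xi_i$. Otherwise it is drawn from the remaining part of $f$.

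**Reduction to a Gaussian channel:** Let $\phi_i$ be the columns of $\Phi$, and let $\mathcal G$ be the set of indices of Gaussian type. For $i\notin\mathcal G$, put
$$w_i=\phi_i^T(\Phi_{\mathcal G}\Phi_{\mathcal G}^T)^+\phi_i$$
if $\phi_i$ is in the column span of $\Phi_{\mathcal G}$, and $w_i=\infty$ otherwise.

We use the uniform sampling argument of [29]. The leverage of a column is the corresponding diagonal entry of the projection onto the row space. The leverage of column $i$ in $\Phi_{\mathcal G\cup\{i\}}$ does not depend on whether $i\in\mathcal G$. Its sum over $i\in\mathcal G$ is at most $M$, so its sum over all $i$ has mean at most $M/q_\sigma$. For $i\notin\mathcal G$ it equals $w_i/(1+w_i)$, read as $1$ when $w_i=\infty$. Hence
$$E\sum_{i\notin\mathcal G}\min\{w_i,1\}\le\frac{2M}{q_\sigma}.\tag{13}$$

Let $\mathcal J$ be the set of indices of jump type with $w_i\le1$. By (13), only $o(N)$ indices of jump type are excluded on average. Their exclusion depends only on the types. Together with (10), this gives
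$$E\,\#\{i\notin\mathcal J:|x_i|>\theta a\}\le(5\varepsilon\theta^{-p}+o(1))K.\tag{14}$$

Let $\omega$ consist of the types, the offsets $b_i$, and all $x_i$ with $i\notin\mathcal G\cup\mathcal J$. Given $\omega$, subtract the known terms from $y$ and whiten the Gaussian part. The observation becomes equivalent to
$$Y=Z+\sum_{i\in\mathcal J}\psi_i\xi_i\in\mathbb R^d,\qquad Z\sim\mathcal N(0,I_d),$$
where $d=\operatorname{rank}\Phi_{\mathcal G}\le M$ and $\|\psi_i\|^2=w_i/\sigma^2$. Put $\Gamma=\sum_{i\in\mathcal J}\|\psi_i\|^2$. By (13),
$$E\Gamma\le\frac{2M}{q_\sigma\sigma^2}.\tag{15}$$

In the next two steps we condition on $\omega$, and all implied constants are uniform in $\omega$. Split $Z$ into $n$ iid Gaussian vectors $Z_j$. Split each $\xi_i$ into $n$ iid compound Poisson variables $\xi_{ij}$ of intensity $\nu/n$. Define
$$X_j=\big(Z_j,(\xi_{ij})_{i\in\mathcal J}\big),\qquad Y_j=Z_j+\sum_{i\in\mathcal J}\psi_i\xi_{ij}.$$
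The $X_j$ are independent, and $Y=\sum_jY_j$. The differential entropies below are finite, since the vectors have bounded densities and finite logarithmic moments. If $d=0$, inequalities (16) and (18) below are trivial.

**Upper bound on the information:** The jump intensity of $\lambda\xi_i$ is $\lambda^{-1}\nu(t/\lambda)$. Let $\xi_i'$ be fresh compound Poisson variables whose intensity is the restriction of this one to $|t|\le t_1$. Put $Y'=\sum_i\psi_i\xi_i'$. The $\xi_i'$ are centered, so $E\|Y'\|^2\le\bar\nu t_1^2\Gamma$.

By (11) and $\lambda^2<1-1/n$, the vector $Y-Y_j+Y'$ has the law of $\lambda Y$ plus an independent vector. Thus
$$h(Y)+d\log\lambda\le h(Y-Y_j+Y')=h(Y-Y_j)+I(Y';Y-Y_j+Y').$$
The vector $Y-Y_j$ contains independent Gaussian noise of variance at least $1/2$ per coordinate. The capacity bound for the Gaussian channel shows that the last information is at most $E\|Y'\|^2$. Therefore
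$$I(X_j;Y)=h(Y)-h(Y-Y_j)\le d\log(1/\lambda)+\bar\nu t_1^2\Gamma.\tag{16}$$

**Lower bound on the information:** Define
$$C_j=\{i\in\mathcal J:|\xi_{ij}|>\theta a/(2n)\},\qquad V_j=C_j\cap\mathcal L,\qquad V=(V_1,\dots,V_n).$$
For large $N$, every $i\in\mathcal J\cap\mathcal L$ with $|x_i|>\theta a$ belongs to some $V_j$.

Indices enter $C_j$ independently with a common probability $\beta$. By symmetry and (10),
$$\Pr(|\xi_{ij}|>t)\le2\Pr(|\xi_i|>t)\le2T(t-1)/q .$$
So $\beta=O(K/N)$, and $\log(1/\beta)\ge\ell$ for large $N$.

For any set $v$, we have $\Pr(V_j=v)\le\Pr(v\subset C_j)\le\beta^{|v|}$. Moreover, $V_j$ is a subset of $C_j$, which is determined by $X_j$, and of $\mathcal L$, which is determined by $Y$. It follows that
$$H(V_j)\ge\ell\,E|V_j|,\qquad H(V_j|X_j)=O(K),\qquad H(V|Y)=O(K).\tag{17}$$

Conditioning on $V$ creates little dependence. Indeed, since the $X_j$ are independent,
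$$I(X_j;X_{-j}|V)\le I(X_j,V_j;X_{-j},V_{-j})\le\sum_{m=1}^nH(V_m|X_m)=O(K).$$
Apply Theorem 3 to the law of $(Y_1,\dots,Y_n)$ given each value of $V$. By data processing and Jensen's inequality,
$$\sum_jI(X_j;Y|V)\ge\frac d2-O(\sqrt{MK}).\tag{18}$$

The chain rule and (17) give
$$I(X_j;Y)\ge I(X_j;V)+I(X_j;Y|V)-H(V|Y)\ge\ell\,E|V_j|+I(X_j;Y|V)-O(K).$$
Summing over $j$ and using $K=o(M)$,
$$\sum_jI(X_j;Y)\ge\ell\sum_jE|V_j|+\frac d2-o(M).\tag{19}$$

**Combining the bounds:** Compare (16) and (19). Since $n\log(1/\lambda)>1/p>1/2$, we may replace $d$ by $M$ in the resulting bound. Average over $\omega$, divide by $K\ell=rM$, and use (14) and (15):
$$\limsup_{N\to\infty}\frac{E\,\#\{i\in\mathcal L:|x_i|>\theta a\}}K\le\frac1r\Big(n\log\frac1\lambda-\frac12+\frac{2n\bar\nu t_1^2}{q_\sigma\sigma^2}\Big)+5\varepsilon\theta^{-p}.$$
First let $\sigma\to\infty$, using (12). Then let $\varepsilon\to0$, $\lambda\uparrow(1-1/n)^{1/p}$ and $n\to\infty$, in that order. The right side tends to $(1/p-1/2)/r=1$. $\square$

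### C. Proof of Theorem 1

**Lower bound:** Theorem 2 holds for every sequence of matrices and lists. It therefore holds uniformly over them, and hence for randomized choices.

It suffices to consider a subsequence on which $E[\|\widehat x-x\|^2\mathbf 1_{\mathcal F}]\le D$. Let $\mathcal L_0=\{i:|\widehat x_i|>\theta a\}$. Then
$$|\mathcal L_0|\le\#\{i:|x_i|>\theta a/2\}+\frac{4\|\widehat x-x\|^2}{\theta^2a^2}.$$
By Markov's inequality, the event $\mathcal E=\mathcal F\cap\{|\mathcal L_0|\le\Lambda K\}$ has probability at least $1-c/\Lambda-o(1)$, where $c$ depends only on $p$ and $\theta$. Take $\mathcal L=\mathcal L_0$ when $|\mathcal L_0|\le\Lambda K$, and $\mathcal L=\emptyset$ otherwise.

For every $i$,
$$(\widehat x_i-x_i)^2+a^2\mathbf 1\{i\in\mathcal L_0,\ |x_i|>\theta a\}\ge\min\{(|x_i|-\theta a)_+^2,\ a^2\}.$$
The sum of the right sides, divided by $Ka^2$, has variance $O(1/K)$. Its mean tends to $\int_0^12u(u+\theta)^{-p}du$. Sum over $i$, take expectations on $\mathcal E$, and apply Theorem 2:
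$$\liminf\frac{E[\|\widehat x-x\|^2\mathbf 1_{\mathcal F}]}{Ka^2}\ge\Big(1-\frac c\Lambda\Big)\int_0^1\frac{2u\,du}{(u+\theta)^p}-1 .$$
As $\Lambda\to\infty$ and then $\theta\to0$, the right side tends to $p/(2-p)$. This proves (a).

**Gaussian matrices, selection of a support:** For (b) we may use $(1+2\eta)M$ rows with $\eta$ arbitrarily small, by the scaling of $D$ noted after (1).

We use two standard properties of an $m\times N$ matrix with iid $\mathcal N(0,1/m)$ entries [30]. Both hold with probability tending to one. First, the matrix preserves norms up to a factor $1+o(1)$ on a given subspace of dimension $o(m)$. Second, it preserves the norms of all $s$-sparse vectors up to a factor $2$ when $s\log(eN/s)\le c_0m$, where $c_0>0$ is absolute.

Let $A$ be such a matrix with $M$ rows. Let $\operatorname{res}(\Omega)$ be the distance from $Ax$ to the span of the columns indexed by $\Omega$. Choose $\widehat\Omega$ to minimize
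$$\log\operatorname{res}(\Omega)^2+2r|\Omega|/K\qquad\text{over }|\Omega|\le2K.$$
Let $\mathcal H$ index the $B=\lceil\sqrt{KM}\rceil$ largest entries of $x$. The estimates that follow hold in probability, uniformly over $|\Omega|\le2K$.

By (4), the entries outside $\mathcal H$ are $o(a)$. So $\|x_{\Omega\setminus\mathcal H}\|^2=o(D)$, while $\|x_{\Omega^c}\|^2\ge e_{2K}(x)^2$ is at least a constant times $D$. Write
$$x_{\Omega^c}=x_{(\Omega\cap\mathcal H)^c}-x_{\Omega\setminus\mathcal H}.$$
The first vector lies in the span of $x$ and the coordinate vectors of $\mathcal H$, which has dimension $o(M)$. The second splits into a bounded number of pieces that are sparse enough for the second property. Hence
$$\|Ax_{\Omega^c}\|=(1+o(1))\|x_{\Omega^c}\|.\tag{20}$$

Given $x$ and a fixed $\Omega$, the columns in $\Omega$ are independent of $Ax_{\Omega^c}$. Thus $\operatorname{res}(\Omega)^2/\|Ax_{\Omega^c}\|^2$ is the squared length of the projection of a unit vector onto a uniformly random subspace of codimension $|\Omega|=o(M)$. For $u$ in a compact subset of $(0,\infty)$, it is below $e^{-u}$ with probability at most $e^{-uM/2+o(M)}$ [31, Lemma 2.2].

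The number of sets with $|\Omega\setminus\mathcal H|=j$ is at most $2^B\binom Nj\le e^{j\ell+o(M)}$. Since $2\ell/M=2r/K$, a union bound and (20) give
$$-\frac{2r|\Omega\setminus\mathcal H|}K-o(1)\le\log\frac{\operatorname{res}(\Omega)^2}{\|x_{\Omega^c}\|^2}\le o(1).$$

Put $u=|\widehat\Omega\cap\mathcal H|/K$ and $v=\|x_{\widehat\Omega^c}\|^2/D$. Comparing $\widehat\Omega$ with the $\lfloor K\rfloor$ largest entries yields
$$\log v+2ru\le2r+o(1).$$
On the other hand, $v\ge e_{uK}(x)^2/D-o(1)$. By (4) and monotonicity, $u$ stays bounded away from zero and $v\ge u^{-2r}-o(1)$. Hence $u-\log u\le1+o(1)$, which forces $u\to1$ and $v\le1+o(1)$.

Fit the coefficients on $\widehat\Omega$ by least squares from $B$ fresh Gaussian rows. The conditional mean of the additional squared error is
$$\frac{|\widehat\Omega|}{B-|\widehat\Omega|-1}\|x_{\widehat\Omega^c}\|^2=o(D).$$
We obtain an estimate with $\|\widehat x-x\|^2\le(1+o(1))D$ in probability.

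**Gaussian matrices, control of the mean:** Take another normalized Gaussian matrix $A_0$ with $\lfloor\eta M\rfloor$ rows. Put $K_0=\lfloor c_1K\rfloor$, with $c_1>0$ small enough that $A_0$ preserves the norms of $2K_0$-sparse vectors up to a factor $2$.

Fix $\varepsilon\in(0,1)$. With probability tending to one, the matrices have this property and also satisfy $\Pr_x(\|\widehat x-x\|^2>(1+\varepsilon)D)=o(1)$. Fix such matrices.

Let $x^\circ$ be a $K_0$-sparse vector that minimizes $\|A_0(x^\circ-x)\|$. Let $z$ be $x$ with its $K_0$ largest entries deleted. Comparison with $x-z$ gives
$$\|x^\circ-x\|\le\|z\|+4\|A_0z\|.$$
Given the magnitudes, the signs of $x$ are iid and symmetric. The columns of $A_0$ have norm at most $2$, so $E\|A_0z\|^4\le48E\|z\|^4$.

Let $t_*$ be the $K_0$th largest magnitude. Choose a constant multiple $a_0$ of $a$ with $2eNT(a_0)\le K_0$. By (3), for $u\ge1$,
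$$\Pr(t_*>ua_0)\le\big(eNT(ua_0)/K_0\big)^{K_0}\le u^{-pK_0/2}.$$
Moreover,
$$\|z\|^2\le\max\{1,t_*/a_0\}^2\sum_i\min\{x_i^2,a_0^2\}.$$
The sum has independent terms bounded by $a_0^2$ and has mean $O(D)$. Its fourth moment is therefore $O(D^4)$. Cauchy–Schwarz gives $E\|z\|^4=O(D^2)$, and so $E\|x^\circ-x\|^4=O(D^2)$.

For a large constant $G$, output $\widehat x$ if $\|\widehat x-x^\circ\|^2\le GD$, and output $x^\circ$ otherwise. The squared error is always at most $2\|x^\circ-x\|^2+2GD$. Hence the event on which $\widehat x$ fails contributes $o(D)$ to the mean. If $\widehat x$ succeeds but is rejected, then $\|x^\circ-x\|^2\ge GD/4$. This event contributes $O(D/G)$ by the fourth moment bound.

The mean square error is at most $(1+\varepsilon+O(1/G)+o(1))D$. Since $G$, $\varepsilon$ and $\eta$ are arbitrary, this and (a) prove (b). $\square$

### D. Proof of Theorem 4

Choose $\kappa>1$ with $\kappa^{2-p}<1+\varepsilon$. Then choose $\eta$ so small that
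$$(1+\eta)^{5/2}(1-\eta)^{-1/2}\kappa^{-p/2}+\eta<1.\tag{21}$$
We will choose $\gamma$ next and $k$ last. In bounds that display $k$, the implied constants depend only on $p,\kappa,\eta$.

**OMP in one block:** Condition on the block signal $z\in\mathbb R^L$. Let $\mathcal H$ index its $k^2$ largest entries, and let $A$ be its sign matrix divided by $\sqrt R$. Put
$$\mu=\sqrt{\frac{2\log L}R},\qquad\text{so that}\qquad\mu^2\to\frac{2r}{(1-\eta)k}.$$
For a unit vector $v$ and any coordinate $j$, Hoeffding's inequality gives
$$\Pr\big(|(A^TAv-v)_j|>t\big)\le2e^{-Rt^2/2}.$$

Let $\mathcal V$ be the span of $z$ and the coordinate vectors of $\mathcal H$. Its dimension is at most $k^2+1$, so its unit sphere has nets of any fixed accuracy and bounded size. Take a union bound over such a net and over the coordinates. With probability $1-o(1)$, uniformly in $z$, all $v\in\mathcal V$ then satisfy
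$$\|A^TAv-v\|_\infty\le(1+\eta/2)\mu\|v\|,\qquad\|(A^TAv-v)_{\mathcal H}\|\le R^{-1/4}\|v\|.\tag{22}$$

Within its $k^2+1$ steps, OMP selects an index outside $\mathcal H$. Let $j$ be the first such index, and let $\Omega'\subset\mathcal H$ be the set selected before it. The normalized residual at that point is $Av$, where $v\in\mathcal V$ agrees with $z$ outside $\Omega'$.

Least squares makes $A^TAv$ vanish on $\Omega'$. Hence (22) gives $\|v\|\le(1+o(1))\|z_{\Omega'^c}\|$. For $i\in\mathcal H\setminus\Omega'$, the selection rule gives $|(A^TAv)_i|\le|(A^TAv)_j|$. Applying (22) to both sides, we obtain for large $N$
$$\|z_{\Omega'^c}\|_\infty\le(1+\eta)\mu\|z_{\Omega'^c}\|+\|z_{\mathcal H^c}\|_\infty.\tag{23}$$

**Typical blocks:** The expected number of entries of $z$ with magnitude above $\eta a$ is $O(k)$. So $\|z_{\mathcal H^c}\|_\infty\le\eta a$, except with probability $O(1/k)$.

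For $m\ge0$, put
$$t_m=\kappa a(1+\eta)^m,\qquad Q_m=t_m^{-2}\sum_iz_i^2\mathbf 1\{|z_i|\le t_m\}.$$
By (2), $EQ_m\le(1+o(1))k\kappa^{-p}/(2r)$ uniformly in $m$. By (3),
$$\sum_m\operatorname{Var}Q_m\le\sum_mEQ_m=O(k).$$
Apply Chebyshev's inequality to each $Q_m$ and interpolate between grid points. Except with probability $O(1/k)$,
$$\sum_iz_i^2\mathbf 1\{|z_i|\le t\}\le(1+\eta)^3\frac{k\kappa^{-p}}{2r}\,t^2\qquad\text{for all }t\ge\kappa a.\tag{24}$$

Suppose that these events hold and that $t=\|z_{\Omega'^c}\|_\infty$ exceeds $\kappa a$. Substituting (24) into (23) and dividing by $t$ contradicts (21) for large $N$. Thus, except with probability $O(1/k)$, OMP selects every entry of the block with magnitude above $\kappa a$.

**Estimation:** Let $\mathcal B=\{i:|x_i|>\kappa a\}$. The number of its members in one block has second moment $O(k^2)$. By Cauchy–Schwarz, a block misses $O(\sqrt k)$ of them on average. The blocks are independent and their number tends to infinity. Coordinates outside all blocks contribute $O(k)$ members on average. Consequently,
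$$|\mathcal B\setminus\Omega|=O(K/\sqrt k)$$
with probability tending to one.

For fixed $k$, both $|\Omega|$ and $|\mathcal B|$ are $O(K)$ with probability tending to one. Condition on $x$ and $\Omega$. An index of $\Omega$ shares its estimation row with another index of $\mathcal B$ with probability at most $|\mathcal B|/B=o(1)$. So $o(K)$ indices suffer such a collision, in probability. The total squared estimation error at the other indices of $\Omega$ has conditional mean at most $|\Omega|\,\|x_{\mathcal B^c}\|^2/B=o(D)$.

For a given $\gamma$, take $k$ so large that the missed and colliding indices number at most $s_0=\lfloor\gamma^4K\rfloor$. By (4), after Step 2,
$$e_{s_0}(x-\widehat x)^2\le(\kappa^{2-p}+o(1))D\tag{25}$$
with probability tending to one.

**Correction:** Condition on the residual $z=x-\widehat x$ that enters stage $j$. It is independent of that stage's tables. Put $s=s_j$ and $t^2=\gamma_je_s(z)^2/s$.

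For one table, consider collisions with the $s$ largest entries, and apply Chebyshev's inequality to the contribution of the others. The error at a given coordinate exceeds $t$ with probability at most
$$\frac{s+s/\gamma_j}{8\gamma_j^2K}\le\frac{\gamma_j}4 .$$
The error of the median exceeds $t$ with probability at most $\gamma_j^{d_j/2}\le\gamma_j^9(K/N)^2$. Call such coordinates bad. By Markov's inequality, there are at most $s_{j+1}=\lfloor\gamma_j^8K\rfloor$ bad coordinates, except with probability $\gamma_jK/N$.

On this event, form $z'$ from $z$ by replacing each bad coordinate with its estimate. All estimates are within $t$ of $z'$, and $e_{2s}(z')\le e_s(z)$. Let $w$ be the vector of the $2s$ retained estimates.

Pair each discarded index among the $2s$ largest entries of $z'$ with a retained index outside that set. In each pair, the discarded magnitude exceeds the retained one by at most $2t$. The triangle inequality gives
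$$\|z'-w\|\le e_{2s}(z')+2t\sqrt{2s}+t\sqrt{2s}.$$
Since $z-w$ and $z'-w$ differ only at bad coordinates,
$$e_{s_{j+1}}(z-w)\le\big(1+3\sqrt{2\gamma_j}\big)e_{s_j}(z).$$

The last stage has $s_{j+1}=0$, and the failure probabilities sum to at most $K/N$. Together with (25), this gives
$$\|\widehat x-x\|^2\le(1+O(\sqrt\gamma))(\kappa^{2-p}+o(1))D$$
with probability tending to one. Choose $\gamma$ small enough that this is at most $(1+\varepsilon)D$ and the row count of Section 4 is at most $M$. Then choose $k$ as required for (25).

**Computation:** For fixed $k$, OMP costs $O(RL)$ per block, hence $O(NR)$ in total. With linear-time selection for medians and largest entries, stage $j$ costs $O(Nd_j)$. Since $R+\sum_jd_j=O(\log N)$, both encoding and decoding take $O(N\log N)$ operations. $\square$

## References

[1] D. Baron, S. Sarvotham, and R. G. Baraniuk, "Bayesian compressive sensing via belief propagation," *IEEE Trans. Signal Process.*, 2010; arXiv:0812.4627.

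[2] E. J. Candès and T. Tao, "Near-optimal signal recovery from random projections: Universal encoding strategies?" *IEEE Trans. Inf. Theory*, 2006.

[3] D. L. Donoho, "Compressed sensing," *IEEE Trans. Inf. Theory*, 2006.

[4] A. Cohen, W. Dahmen, and R. DeVore, "Compressed sensing and best $k$-term approximation," *J. Amer. Math. Soc.*, 2009.

[5] K. Do Ba, P. Indyk, E. Price, and D. P. Woodruff, "Lower bounds for sparse recovery," *SODA*, 2010; arXiv:1106.0365.

[6] E. Price and D. P. Woodruff, "$(1+\epsilon)$-approximate sparse recovery," *FOCS*, 2011; arXiv:1110.4414.

[7] E. Price and D. P. Woodruff, "Applications of the Shannon–Hartley theorem to data streams and sparse recovery," *ISIT*, 2012.

[8] D. L. Donoho, I. Johnstone, A. Maleki, and A. Montanari, "Compressed sensing over $\ell_p$-balls: Minimax mean square error," *ISIT*, 2011.

[9] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, 2007.

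[10] A. K. Fletcher and S. Rangan, "Orthogonal matching pursuit: A Brownian motion analysis," *IEEE Trans. Signal Process.*, 2012.

[11] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," *ICALP*, 2002.

[12] A. C. Gilbert, Y. Li, E. Porat, and M. J. Strauss, "Approximate sparse recovery: Optimizing time and measurements," *STOC*, 2010.

[13] V. Nakos and Z. Song, "Stronger $\ell_2/\ell_2$ compressed sensing; without iterating," *STOC*, 2019; arXiv:1903.02742.

[14] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact," arXiv:1607.02524, 2016.

[15] J. Barbier, M. Dia, N. Macris, and F. Krzakala, "The mutual information in random linear estimation," *Allerton*, 2016.

[16] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: An information-theoretic framework," *IEEE Trans. Inf. Theory*, 2017.

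[17] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, 2012; arXiv:1111.6822.

[18] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, 2013.

[19] C. Guo and M. E. Davies, "Sample distortion for compressed imaging," *IEEE Trans. Signal Process.*, 2013.

[20] A. Amini, M. Unser, and F. Marvasti, "Compressibility of deterministic and random infinite sequences," *IEEE Trans. Signal Process.*, 2011.

[21] R. Gribonval, V. Cevher, and M. E. Davies, "Compressible distributions for high-dimensional statistics," *IEEE Trans. Inf. Theory*, 2012.

[22] N. H. Bingham, C. M. Goldie, and J. L. Teugels, *Regular Variation*, Cambridge University Press, 1987.

[23] S. Artstein, K. Ball, F. Barthe, and A. Naor, "Solution of Shannon's problem on the monotonicity of entropy," *J. Amer. Math. Soc.*, 2004.

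[24] M. Madiman and A. Barron, "Generalized entropy power inequalities and monotonicity properties of information," *IEEE Trans. Inf. Theory*, 2007.

[25] S. J. Szarek and D. Voiculescu, "Volumes of restricted Minkowski sums and the free analogue of the entropy power inequality," *Comm. Math. Phys.*, 1996.

[26] O. Johnson, "A conditional entropy power inequality for dependent variables," *IEEE Trans. Inf. Theory*, 2004.

[27] T. Austin, "Measure concentration and the weak Pinsker property," *Publ. Math. IHÉS*, 2018.

[28] C. Villani, "A short proof of the 'concavity of entropy power'," *IEEE Trans. Inf. Theory*, 2000.

[29] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, "Uniform sampling for matrix approximation," *ITCS*, 2015.

[30] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, 2008.

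[31] S. Dasgupta and A. Gupta, "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures Algorithms*, 2003.
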